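# When Does Gradient Descent with Logistic Loss Interpolate Using Deep ReLU Networks, and What Does It Forget?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that gradient descent with a single constant step-size, started from the usual Gaussian initialization, sends the logistic loss of a deep ReLU network to zero. The activation is not smoothed. The data is assumed to have a neural tangent margin, and the required width does not depend on the target loss. We then show that completing this process can erase what the network has learned. At every depth there is a problem with noiseless labels and a constant tangent margin on which the test error first falls close to zero, and later rises close to one and stays there.

## 1 Introduction

Deep networks are routinely trained long after they classify their training data correctly. Two basic questions are whether gradient descent really takes the loss to zero, and whether the resulting network is still a good classifier. Neural tangent kernel (NTK) analyses answer both only up to a finite horizon [ALS19, ZCZG20, JT20a, CCZG21]. The logistic loss vanishes only as the weights diverge, so a network of fixed width eventually leaves the region that these analyses control.

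Chatterji, Long and Bartlett [CLB21] went past this horizon for smoothed ReLUs. Their guarantee from random initialization uses the Huberized ReLU, returns to the best iterate of a first phase, and then switches to a second step-size. That step-size is proportional to the amount of smoothing, so it vanishes for the ReLU itself. They do not study the test error.

In this paper we address both questions for the ReLU.

- Under the margin assumption of [CLB21], plain gradient descent on a wide enough network takes the loss to zero, with no smoothing, restart or change of step-size. The NTK bound of order $\log^2(1/\varepsilon)/\varepsilon$ steps to reach loss $\varepsilon$ holds for every $\varepsilon$ at one fixed width.
- Under the same assumption, with a constant margin, the test error along a single run can go from at most $\varepsilon$ to at least $1-2\varepsilon$, permanently. Early stopping succeeds with a number of examples independent of the dimension. Training to convergence can fail with a number proportional to the dimension.

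The main ideas are as follows. One step on a ReLU network can increase the loss however small the step-size is, so we analyze long blocks of steps. We average over time scales and use a maximal inequality to show that the kinks cost little at a typical scale, however many neurons there are. We also normalize the margin using only the $n$ largest singular values of each layer, where $n$ is the sample size. Each layer's movement over a block aligns with its weights well enough to keep this margin nearly monotone. Neither estimate involves the width, so a wide network meets the resulting condition on the loss before its NTK phase ends. Finally, the first layer diverges, but only on the span of the training inputs. The network therefore stops responding to the rest of its input, which it may have needed in order to generalize.

Lyu and Li [LL20] and Ji and Telgarsky [JT20b] analyzed gradient *flow* on homogeneous networks from a small loss. Cai et al. [CZW+25] extended this theory to nearly homogeneous networks. The discrete-time results in [LL20, CZW+25] require smoothness. Schechtman and Schreuder [SS25] treat discrete steps on ReLU networks, but they assume that the normalized margin stays bounded away from zero, and they point out that this stability is hard to establish. We prove that it holds from random initialization.

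The closest result on test error is the "misgrokking" example of Lyu et al. [LJL+24], which uses diagonal linear networks, a large initialization and weight decay. A late collapse of test accuracy without weight decay was observed experimentally in [PM25]. We know of no earlier proof of such a reversal for deep ReLU networks under standard training.

Section 2 gives definitions and Section 3 states the results. Section 4 proves our general convergence theorem, and Section 5 discusses limitations. Appendix A credits further related work, and the other appendices contain the remaining proofs.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, also for lists of matrices, and $A\cdot B$ for the corresponding inner product. The operator norm is $\|\cdot\|_{op}$. The symbols $c,c_0,c_1,C$ denote absolute constants, and $C$ may change from line to line. For a matrix $A$, let
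$$\|A\|_{(n)}:=\max\{\|AP\| : P\text{ is an orthogonal projection of rank at most }n\}.$$
This is a norm, and $\|A\|_{op}\le\|A\|_{(n)}\le\min\{\sqrt n\|A\|_{op},\|A\|\}$.

### 2.2 The Setting

The network has $L\ge1$ hidden layers of width $p$, and input dimension $d\le p$. (In [CLB21], $d=p$.) Its weights are $V=(V_1,\dots,V_{L+1})$, with $V_1\in\mathbb R^{p\times d}$, $V_2,\dots,V_L\in\mathbb R^{p\times p}$ and $V_{L+1}\in\mathbb R^{1\times p}$. Let $\phi(u)=\max\{u,0\}$, and fix any value $\phi'(0)\in[0,1]$. On input $x$ the forward and backward passes compute
$$z_0=x,\qquad u_\ell=V_\ell z_{\ell-1},\qquad z_\ell=\phi(u_\ell),\qquad f_V(x)=u_{L+1},$$
$$a_{L+1}=1,\qquad b_\ell=V_{\ell+1}^\top a_{\ell+1},\qquad a_\ell=\mathrm{diag}(\phi'(u_\ell))\,b_\ell .$$
All gradients are those of backpropagation, so the gradient for layer $\ell$ is $\nabla_\ell f_V(x)=a_\ell z_{\ell-1}^\top$. Since $\phi(u)=\phi'(u)u$,
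$$\nabla_\ell f_V(x)\cdot V_\ell=a_\ell\cdot u_\ell=f_V(x)\quad\text{for every }\ell. \tag{1}$$

The training set consists of $n\ge2$ pairs $(x_s,y_s)$ with $\|x_s\|=1$ and $y_s\in\{-1,1\}$. Let $\psi(u)=\log(1+e^{-u})$, $g=-\psi'$ and $g_s(V)=g(y_sf_V(x_s))$. The loss and its gradient are
$$J(V)=\frac1n\sum_s\psi(y_sf_V(x_s)),\qquad \nabla J(V)=-\frac1n\sum_s g_s(V)\,y_s\nabla f_V(x_s).$$
We study the iterates $V^{(t+1)}=V^{(t)}-\alpha\nabla J(V^{(t)})$ for $t\ge1$, and write $J_t=J(V^{(t)})$.

We use some elementary facts about the loss. Since $g=1-e^{-\psi}$, we have $g\le\min\{\psi,1\}$ everywhere and $g\ge0.72\,\psi$ on $[0,\infty)$. Both $\log g$ and $\log\psi$ are $1$-Lipschitz.

## 3 Main Results

### 3.1 A General Result

Following [JT20b], define the smoothed margin $q(V):=\psi^{-1}(nJ(V))$. It satisfies $y_sf_V(x_s)\ge q(V)$ for all $s$. For positive numbers $R=(R_1,\dots,R_{L+1})$, let
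$$\Pi(R):=\prod_\ell R_\ell,\qquad \rho(R):=\Big(\sum_\ell R_\ell^{-2}\Big)^{-1/2}.$$
Both $\rho$ and $\Pi/\rho=(\sum_\ell\prod_{k\ne\ell}R_k^2)^{1/2}$ are nondecreasing in each $R_\ell$.

Let $q_1=q(V^{(1)})$, and let $\Pi_1,\rho_1$ correspond to $R_\ell=\|V^{(1)}_\ell\|_{(n)}$. For a large enough constant $c_1$, define
$$\Gamma:=\frac{q_1}{\Pi_1},\qquad \kappa:=\frac{L}{\Gamma^2},\qquad \alpha_{\max}:=\frac{\rho_1^2\,(2\kappa)^{-c_1\kappa}}{J_1\Pi_1^2},\qquad Q:=\frac{\alpha J_1q_1^2}{12\rho_1^2}.$$

**Theorem 3.1.** *For any depth, width and training set, if $J_1\le 1/(4n)$ and $0<\alpha\le\alpha_{\max}$, then the following hold.*

1. *For all $t\ge1$, $\;J_t\le 2J_1/(1+Q(t-1))$.*
2. *For all $t\ge1$, $\;\min_s y_sf_{V^{(t)}}(x_s)\ge\frac{\Gamma}{4}\prod_\ell\|V^{(t)}_\ell\|_{(n)}$.*
3. *The norm of every layer tends to infinity, and $\liminf_t\min_s y_sf_{V^{(t)}}(x_s)/\|V^{(t)}\|^{L+1}>0$.*

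The threshold $\alpha_{\max}$ is exponentially small in $\kappa$, but it is also proportional to $1/J_1$. The theorem therefore allows an ordinary step-size if an earlier phase makes $\log(1/J)$ much larger than $\kappa\log\kappa$. We show next that the NTK phase does this.

### 3.2 Zero Loss from Random Initialization

Let all initial weights be independent, with law $\mathcal N(0,2/p)$ in the hidden layers and $\mathcal N(0,\sigma^2)$ in the output layer, where $\sigma\ge1$. The initialization of [CLB21] is $\sigma=1$. Put $S:=\sigma\sqrt p$. We use their assumption on the data, which they adapted from [CCZG21].

**Assumption 3.2.** *With probability at least $1-\delta$, there is a $W^\star$ with $\|W^\star\|=1$ such that $y_s\nabla f_{V^{(1)}}(x_s)\cdot W^\star\ge\gamma S$ for all $s$. Here $\gamma\in(0,1]$.*

Let the step-size be $\alpha=\eta/S^2$, where $\eta>0$ is arbitrary. For suitable constants $c_0$ and $c$, put $m_0:=c_0^L(\eta+\sigma\log(np))$ and assume
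$$p\ge\Big(\frac{2^L(1+\eta)\log(2n)}{\gamma}\Big)^{c}\qquad\text{and}\qquad \sigma^2p\ge\min\{n,p\}^{cL}. \tag{2}$$

**Theorem 3.3.** *Under Assumption 3.2 and (2), the following hold with probability at least $1-\delta-1/p$.*

1. *For every $\varepsilon\in(0,1)$, we have $J_t\le\varepsilon$ for some*
$$t\le 2+\frac{26\,(m_0+\log(1/\varepsilon))^2}{\eta\gamma^2\varepsilon}.$$
2. *Some iterate satisfies the hypotheses of Theorem 3.1 with the same step-size $\alpha$. In particular, $J_t=O(1/t)$ as $t\to\infty$.*

Two cases are of interest when $L$, $\eta$ and $\gamma$ are constant. With $\sigma=1$, a width polynomial in $n$ suffices. Alternatively, any width above $d$ and above a polylogarithmic function of $n$ suffices, if $\sigma$ is a suitable polynomial in $p$.

The condition assumed in [SS25] is exactly the last assertion of Theorem 3.1. Their theorem now implies that the limit points of $V^{(t)}/\|V^{(t)}\|$ are critical points of the normalized margin, in the sense appropriate to backpropagation.

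### 3.3 The Test Error Can Rise from Zero to One

Fix $\varepsilon\in(0,1/2)$. Let $\mu_{1}=e_1$ and $\mu_{-1}=e_2$ be the first two coordinate vectors. Draw $y$ uniformly from $\{-1,1\}$, and independently draw a unit vector $\xi$ orthogonal to $e_1,e_2,e_3$. Set
$$x=\begin{cases}(\mu_y+\xi)/\sqrt2&\text{with probability }1-\varepsilon,\\ \mu_{-y}&\text{with probability }\varepsilon.\end{cases}$$
The classes are balanced, and $y$ is a function of $x$. We assume that one of the following holds:

- **(D1)** $\xi$ is uniform on a set of at least $n/\varepsilon$ orthonormal vectors;
- **(D2)** $\|\mathbb E\,\xi\xi^\top\|_{op}\le p^{-1/2}$.

Condition (D1) can be met whenever $d\ge\lceil n/\varepsilon\rceil+3$. Condition (D2) holds, for example, when $d=p$ and $\xi$ is uniform on the unit sphere of the remaining coordinates. The training set consists of $n$ independent draws, and the test error of $V$ is $\mathbb P[yf_V(x)\le0]$.

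**Theorem 3.4.** *For every $L\ge1$ there is a $\gamma_L\in(0,1]$, and for every $\varepsilon\in(0,1/2)$ there is an $n_0(L,\varepsilon)$, with the following property. Let $n\ge n_0$, $\sigma=1$ and $\eta>0$, and suppose that (2) holds with $\gamma=\gamma_L$. Under (D1) or (D2), the following hold with probability at least $1-\varepsilon$ over the sample and the initialization.*

1. *The margin inequality of Assumption 3.2 holds with $\gamma=\gamma_L$, and $J_t\to0$.*
2. *For every $m\in[m_0,p^{2/5}]$, the first iterate with $J_t\le e^{-m}$ has test error at most $\varepsilon$.*
3. *Every sufficiently late iterate has test error at least $1-2\varepsilon$.*

The interval in Part 2 is nonempty by (2). Since $n_0$ does not depend on $d$, early stopping has dimension-free sample complexity on these problems. Training to convergence fails for sample sizes up to about $\varepsilon d$, and further width does not help. Thus no bound in terms of $n$, $L$ and the tangent margin alone can control the test error at convergence.

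## 4 Proof of Theorem 3.1

### 4.1 Technical Tools

A *state* is a pair $(W,R)$ of weights and positive numbers with $q(W)\ge1$ and $R_\ell\ge\|W_\ell\|_{(n)}$ for all $\ell$. Write $q=q(W)$, $\Pi=\Pi(R)$ and $\rho=\rho(R)$. Note that $1\le q\le|f_W(x_s)|\le\Pi$. Define
$$\theta=\frac{g(q)}n,\qquad G=\frac{4\theta\Pi}{\rho},\qquad \zeta=\frac{\alpha\theta\Pi^2}{\rho^2},\qquad K=\Big\lfloor\frac14\log_2\frac1\zeta\Big\rfloor .$$
The state is *admissible* if $K\ge20000L\Pi^2/q^2$. In that case put
$$T=4^K,\qquad \omega=\frac{2000L\Pi^2}{Kq^2},\qquad\text{so that}\qquad \zeta\le T^{-2}\quad\text{and}\quad \frac{48}{T}\le\omega\le\frac1{10}.$$
Let $W^{(0)}=W,W^{(1)},\dots$ be the gradient descent iterates started at $W$, and let $\Delta=W^{(T)}-W$.

The next three lemmas concern an admissible state and are proved in Appendix B. The first says that little changes during a block of $T$ steps.

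**Lemma 4.1.** *We have $\theta\le\frac1n\sum_sg_s(W)\le J(W)\le1.4\,\theta$. For $0\le i\le T$ and all $s$,*
$$\|\nabla J(W^{(i)})\|\le G,\qquad |f_{W^{(i)}}(x_s)-f_W(x_s)|\le\frac8T,\qquad \prod_\ell\|W^{(i)}_\ell\|_{(n)}\le1.2\,\Pi .$$

The second replaces the descent lemma for smooth functions.

**Lemma 4.2.** *We have*
$$J(W^{(T)})\le J(W)-\frac{\|\Delta\|^2}{\alpha T}+\frac{100L}{K}\,\alpha TG^2 .$$

The third shows that the steps in a block cannot cancel one another.

**Lemma 4.3.** *For every layer $\ell$, $\;\|\Delta_\ell\|\ge(1-\omega)\,\alpha T\theta q/R_\ell$.*

### 4.2 The Proof

The *successor* of an admissible state is given by $W'=W^{(T)}$ and $R'_\ell=R_\ell+\|\Delta_\ell\|$. Write $q'=q(W')$ and $\Pi'=\Pi(R')$.

**Lemma 4.4.** *The successor is a state, $0\le q'-q\le\omega$, and*
$$\frac1{J(W')}\ge\frac1{J(W)}+\frac{\alpha Tq^2}{3\rho^2},\qquad\qquad \log\frac{\Pi'}{\Pi}\le(1+4\omega)\log\frac{q'}q .$$

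**Proof.** Lemma 4.3 gives $\|\Delta\|^2/(\alpha T)\ge0.81\,\alpha T\theta^2q^2/\rho^2$. The last term in Lemma 4.2 equals $1600L\alpha T\theta^2\Pi^2/(K\rho^2)$, so it is at most $\omega\|\Delta\|^2/(\alpha T)$. Therefore
$$J(W)-J(W')\ge(1-\omega)\frac{\|\Delta\|^2}{\alpha T}\ge\frac{0.729\,\alpha T\theta^2q^2}{\rho^2}. \tag{3}$$
Dividing by $J(W)J(W')\le(1.4\,\theta)^2$ proves the first displayed claim. It also follows that $q'\ge q$. Since $\|W'_\ell\|_{(n)}\le R'_\ell$, the successor is a state.

Convexity of $\psi$ gives $J(W)-J(W')\le\theta(q'-q)$. Lemma 4.3 also gives
$$\|\Delta\|^2\ge(1-\omega)\alpha T\theta q\sum_\ell\frac{\|\Delta_\ell\|}{R_\ell}\ge(1-\omega)\alpha T\theta q\log\frac{\Pi'}{\Pi}.$$
With (3), these yield $q'-q\ge(1-\omega)^2q\log(\Pi'/\Pi)$.

By Lemma 4.1, $\log(\psi(q)/\psi(q'))=\log(J(W)/J(W'))\le8/T$. Since $-(\log\psi)'\ge0.72$ on $[0,\infty)$, we get $q'-q\le12/T\le\omega$. Hence
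$$\log(q'/q)\ge(q'-q)/q'\ge(1-\omega)(q'-q)/q .$$
The last claim follows because $(1-\omega)^{-3}\le1+4\omega$ for $\omega\le1/10$. ∎

Since $J_1\le1/(4n)$ implies $q_1\ge1$, the weights $V^{(1)}$ and the numbers $R_\ell=\|V^{(1)}_\ell\|_{(n)}$ form a state. We take successors repeatedly. Let the $j$th state occur at time $t_j$, mark its quantities with the subscript $j$, and put $v_j=q_j-q_1$.

Let $\Lambda=c_1\kappa\log(2\kappa)$, and note that $\kappa\ge1$. Since $\theta_1\le J_1$, the condition $\alpha\le\alpha_{\max}$ gives $\zeta_1\le e^{-\Lambda}$. With $A=384000$, our inductive hypothesis has two parts:

- **(I1)** $v_j\ge0$ and $J_1/J_{t_j}\ge1+Q(t_j-1)$;
- **(I2)** $\displaystyle\log\frac{\Gamma\Pi_j}{q_j}\le A\kappa\int_0^{v_j}\frac{dv}{(1+v)(\Lambda+v)}$.

Both hold for $j=1$. Assume that they hold for $j$. The integral over $[0,\infty)$ equals $\log\Lambda/(\Lambda-1)$. For large $c_1$, the right side of (I2) is therefore at most $\log2$, and
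$$q_j/\Pi_j\ge\Gamma/2. \tag{4}$$

*The state is admissible.* We have $\theta_j\le2e^{-v_j}\theta_1$ and $\rho_j\ge\rho_1$. By (4), $\Pi_j\le2(1+v_j)\Pi_1$. Thus
$$\zeta_j\le8(1+v_j)^2e^{-v_j}\zeta_1\le32\,e^{-\Lambda-v_j/2}.$$
For large $c_1$ this gives $K_j\ge(\Lambda+v_j)/6$. By (4), $L\Pi_j^2/q_j^2\le4\kappa$. So the state is admissible, and
$$\omega_j\le\frac{48000\,\kappa}{\Lambda+v_j}.$$

*Part (I1).* By (4) and the monotonicity of $\Pi/\rho$, we have $q_j/\rho_j\ge q_1/(2\rho_1)$. Lemma 4.4 then shows that $J_1/J$ grows by at least $QT_j$ during the block, and that $v_{j+1}\ge v_j$.

*Part (I2).* By Lemma 4.4, the left side of (I2) grows by at most
$$4\omega_j\int_{v_j}^{v_{j+1}}\frac{dv}{q_1+v}\le A\kappa\int_{v_j}^{v_{j+1}}\frac{dv}{(1+v)(\Lambda+v)}.$$
Here we used $q_1\ge1$, and $\Lambda+v\le2(\Lambda+v_j)$ on this interval. The induction is complete.

Now let $t_j\le t<t_{j+1}$. Lemma 4.1 gives $J_t\le e^{16/T_j}J_{t_{j+1}}\le2J_{t_{j+1}}$, so (I1) proves Part 1 of the theorem. The same lemma shows that every margin at time $t$ is at least $0.9\,q_j$, and that the product of the layer norms is at most $1.2\,\Pi_j$. With (4), this proves Part 2.

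For Part 3, let $\nu_t=\frac1n\sum_sg_s(V^{(t)})y_sf_{V^{(t)}}(x_s)$. Lemma 4.1 gives $\nu_t\ge\theta_j/2$ and $\alpha\|\nabla J(V^{(t)})\|^2\le16\theta_j\zeta_j\le\nu_t$. By (1), for every layer,
$$2\alpha\nu_t\le\|V^{(t+1)}_\ell\|^2-\|V^{(t)}_\ell\|^2\le3\alpha\nu_t .$$
Since $J_t\to0$, some layer diverges. Hence all layers diverge, and their norms are eventually within a constant factor of one another. Combining Part 2 with $\|V_\ell\|_{(n)}\ge\|V_\ell\|/\sqrt p$ finishes the proof. ∎

## 5 Discussion

A tangent margin is enough for plain gradient descent to interpolate with a deep ReLU network of fixed width. It is not enough for the limiting classifier to generalize, even when earlier iterates do.

Our width requirement is exponential in the depth, and for $\sigma=1$ it is $n^{O(L)}$. The requirement in [CLB21] for smoothed activations is much milder, and we do not know whether it suffices for the ReLU.

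Theorem 3.4 describes the limit of training. We guarantee the reversal only after the loss is below $\exp(-p^{2/5})$, far beyond practical running times at a constant step-size. The example also uses the fact that the network, like that of [CLB21], has no biases. Whether a comparable reversal occurs with biases of the same scale as the inputs is an open question.

## Appendix A. Additional Related Work

Monotonicity of a normalized margin, including normalization by a product of layer norms, is due to [LL20]. Our argument adapts it to blocks of steps and to the norm $\|\cdot\|_{(n)}$. The comparison of layer norms in Section 4.2 is the balancedness argument of [DHL18]. The plan of following an NTK phase by a margin phase is that of [CLB21]. It is also used in [Tel23] for gradient flow on two-layer networks, with a differently scaled initialization.

Qualitative convergence of subgradient methods on tame functions was proved in [DDKL20]. Quantitative estimates appear in [LS25, CS26], with constants that depend on the function. We need explicit constants that do not grow with the width. Using an earlier iterate as the comparator, as we do in Lemma 4.2, is familiar from last-iterate analyses in convex optimization [SZ13].

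Lemma C.1 is a crude version of the perturbation bounds in [ALS19, ZCZG20]. Lemma C.2 follows [JT20a, CCZG21], and handles arbitrary $\eta$ with the split comparator of [WBTY24]. The kernel formulas in Appendix D are from [CS09, DFS16]. The fact that the first layer does not move off the span of the data was used to study adversarial examples in [MYV23].

## Appendix B. Omitted Proofs from Section 4.1

### B.1 Proof of Lemma 4.1

The function $1-e^{-u}$ is subadditive on $[0,\infty)$, so $\sum_sg_s(W)\ge1-e^{-nJ(W)}=g(q)$. Also $\sum_sg_s(W)\le nJ(W)=\psi(q)\le g(q)/0.72$. This proves the first claim.

Let $\mathcal B$ be the ball of radius $\rho/(10\Pi)$ around $W$. Write $\Pi_{\le\ell}=R_1\cdots R_\ell$, with $\Pi_{\le0}=1$. By the Cauchy–Schwarz inequality, any two weight settings satisfy
$$\sum_\ell\|V_\ell-V'_\ell\|/R_\ell\le\|V-V'\|/\rho. \tag{5}$$
For $V\in\mathcal B$ this gives $\prod_\ell\|V_\ell\|_{(n)}\le e^{0.1}\Pi$.

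Now let $V,V'\in\mathcal B$. A product of operator norms of distinct layers, each taken from $V$ or $V'$, is at most $e^{0.2}\le2$ times the product of the corresponding $R_\ell$. Hence, on every unit input,
$$\|a_\ell\|,\|b_\ell\|\le\frac{2\Pi}{\Pi_{\le\ell}},\qquad \|\nabla f_V\|\le\frac{2\Pi}{\rho},\qquad \|z_\ell-z'_\ell\|\le\|u_\ell-u'_\ell\|\le\frac{2\Pi_{\le\ell}}{\rho}\|V-V'\|. \tag{6}$$
Primes denote values under $V'$. The last bound follows by changing one layer at a time and using (5).

Taking $\ell=L+1$ shows that outputs on $\mathcal B$ are within $0.2$ of their values at $W$. So on $\mathcal B$,
$$g_s(V)\le\bar g_s:=e^{0.2}g_s(W),\qquad\text{and}\qquad \frac1n\sum_s\bar g_s\le2\theta. \tag{7}$$
By (6) and (7), $\|\nabla J\|\le G$ on $\mathcal B$, and $J$ is $G$-Lipschitz there.

A step from a point of $\mathcal B$ has length at most $\alpha G=4\zeta\rho/\Pi\le4\rho/(T^2\Pi)$. By induction, $W^{(0)},\dots,W^{(2T)}$ all lie in $\mathcal B$, and
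$$\|W^{(i)}-W\|\le\frac{4\rho}{T\Pi}\quad\text{for }i\le T. \tag{8}$$
The bound on the outputs follows from (6) and (8). ∎

### B.2 Proof of Lemma 4.2

We first bound the total effect of the sign changes of one neuron.

**Lemma B.1.** *For real numbers $u_0,\dots,u_N$ and $b_1,\dots,b_N$,*
$$\sum_{0\le i<j\le N}\frac{|u_i|\,|b_j|\,\mathbb I[u_iu_j\le0]}{(j-i)^2}\le8\Big(\sum_{j=1}^Nb_j^2\Big)^{1/2}\Big(\sum_{j=1}^N(u_j-u_{j-1})^2\Big)^{1/2}.$$

**Proof.** For a sequence $h_1,\dots,h_N$, extended by zeros, let $h^*_i=\sup_{r\ge1}\frac1r\sum_{j=i+1}^{i+r}|h_j|$. The one-sided maximal inequality of Hardy and Littlewood [HL30] states that $\sum_i(h_i^*)^2\le4\sum_jh_j^2$.

Take $h_j=u_j-u_{j-1}$. Fix $i$, and let $\tau\ge1$ be the least integer with $u_iu_{i+\tau}\le0$. If there is none, $i$ contributes nothing. Otherwise $|u_i|\le|u_{i+\tau}-u_i|\le\tau h^*_i$. Summation by parts gives
$$\sum_{r\ge\tau}\frac{|b_{i+r}|}{r^2}\le b_i^*\sum_{r\ge\tau}r\Big(\frac1{r^2}-\frac1{(r+1)^2}\Big)\le b^*_i\sum_{r\ge\tau}\frac{2}{r(r+1)}=\frac{2b_i^*}{\tau}.$$
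So $i$ contributes at most $2b^*_ih^*_i$. Sum over $i$, and apply the Cauchy–Schwarz and maximal inequalities. ∎

**Step 1: an expansion of the loss.** Let $V,V'\in\mathcal B$ and fix a unit input. Define $o_\ell=\phi(u'_\ell)-\mathrm{diag}(\phi'(u_\ell))u'_\ell$. Then
$$z'_\ell-z_\ell=\mathrm{diag}(\phi'(u_\ell))(u'_\ell-u_\ell)+o_\ell,\qquad |o_{\ell,k}|\le|u'_{\ell,k}|\,\mathbb I[u'_{\ell,k}u_{\ell,k}\le0].$$
Also $u'_\ell-u_\ell=V_\ell(z'_{\ell-1}-z_{\ell-1})+(V'_\ell-V_\ell)z'_{\ell-1}$. Taking the inner product with $a_\ell$ and unrolling from $\ell=L+1$ gives
$$f_{V'}-f_V=\sum_{\ell=1}^{L+1}a_\ell^\top(V'_\ell-V_\ell)z'_{\ell-1}+\sum_{\ell=1}^Lb_\ell\cdot o_\ell .$$
By (5) and (6), the first sum differs from $\nabla f_V\cdot(V'-V)$ by at most $4\Pi\|V'-V\|^2/\rho^2$.

Let $F_i=J(W^{(i)})$ and $D_i=\nabla J(W^{(i)})$. A superscript $(i,s)$ will denote a value under $W^{(i)}$ on input $x_s$. For $0\le i<j\le2T$, put
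$$E_{ij}=\frac1n\sum_s\bar g_s\sum_{\ell=1}^L\sum_{k=1}^p\big|b^{(j,s)}_{\ell,k}\big|\,\big|u^{(i,s)}_{\ell,k}\big|\;\mathbb I\big[u^{(i,s)}_{\ell,k}u^{(j,s)}_{\ell,k}\le0\big].$$
Convexity of $\psi$ gives $J(V)-J(V')\le\frac1n\sum_sg_s(V)y_s(f_{V'}(x_s)-f_V(x_s))$. Apply this and the expansion with $V=W^{(j)}$ and $V'=W^{(i)}$. By (7), the quadratic error is at most $8(j-i)^2(\zeta/\Pi)\alpha G^2$. Thus, when $j-i\le\sqrt T$,
$$F_j-F_i\le D_j\cdot(W^{(j)}-W^{(i)})+E_{ij}+\alpha G^2. \tag{9}$$

Apply Lemma B.1 to each neuron, then the Cauchy–Schwarz inequality over $k$, and then (6) and (7). This gives
$$\sum_{0\le i<j\le2T}\frac{E_{ij}}{(j-i)^2}\le2\theta\sum_{\ell=1}^L8\cdot2T\cdot\frac{2\Pi}{\Pi_{\le\ell}}\cdot\frac{2\Pi_{\le\ell}\,\alpha G}{\rho}=32L\,\alpha TG^2. \tag{10}$$

**Step 2: one time scale.** Fix $w\in\{2,4,\dots,2^K\}$, so that $w\le\sqrt T$. For $0\le i<T$,
$$\sum_{i<j<i+w}D_j\cdot(W^{(j)}-W^{(i)})=-\alpha\sum_{i\le l<j<i+w}D_j\cdot D_l\le-\frac{\|W^{(i+w)}-W^{(i)}\|^2}{2\alpha}+\frac{w\alpha G^2}{2}.$$
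Sum (9) over these $i$ and $j$, and multiply by $2/w^2$:
$$\frac2{w^2}\sum_{r=1}^{w-1}\sum_{i=0}^{T-1}(F_{i+r}-F_i)+\sum_{i=0}^{T-1}\frac{\|W^{(i+w)}-W^{(i)}\|^2}{\alpha w^2}\le\frac{3T}{w}\alpha G^2+\frac2{w^2}\sum_{0<j-i<w}E_{ij}. \tag{11}$$

We bound the two terms on the left from below. Since $|F_{i+1}-F_i|\le\alpha G^2$,
$$\sum_{i=0}^{T-1}(F_{i+r}-F_i)=\sum_{i=0}^{r-1}(F_{T+i}-F_i)\ge r(F_T-F_0)-r^2\alpha G^2 .$$
So the first term is at least $F_T-F_0-(T/w+w)\alpha G^2$.

The same telescoping shows that $\frac1w\sum_{i=0}^{T-1}(W^{(i+w)}-W^{(i)})$ is within $w\alpha G$ of $\Delta$. By the Cauchy–Schwarz inequality and $\|\Delta\|\le T\alpha G$, the second term is at least $\|\Delta\|^2/(\alpha T)-2w\alpha G^2$. Thus (11) gives
$$F_T-F_0+\frac{\|\Delta\|^2}{\alpha T}\le\Big(\frac{4T}w+3w\Big)\alpha G^2+\frac2{w^2}\sum_{0<j-i<w}E_{ij}.$$

**Step 3: averaging over scales.** The left side does not depend on $w$. Sum the inequality over the $K$ values of $w$. We have $\sum_w(4T/w+3w)\le5T$ and $\sum_{w>r}2/w^2\le8/(3r^2)$. By (10), the right sides add up to at most $(5+86L)\alpha TG^2$. Dividing by $K$ proves the lemma. ∎

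### B.3 Proof of Lemma 4.3

Let $P$ project onto the span of the $n$ vectors $z^{(0,s)}_{\ell-1}$, and let $U=W_\ell P$. Then $\|U\|\le R_\ell$ and $Uz^{(0,s)}_{\ell-1}=u^{(0,s)}_\ell$. For $i\le T$, (6) and (8) give
$$\big\|Uz^{(i,s)}_{\ell-1}-u^{(i,s)}_\ell\big\|\le R_\ell\big\|z^{(i,s)}_{\ell-1}-z^{(0,s)}_{\ell-1}\big\|+\big\|u^{(0,s)}_\ell-u^{(i,s)}_\ell\big\|\le\frac{16\,\Pi_{\le\ell}}{T\Pi}.$$
Take the inner product with $a^{(i,s)}_\ell$, and use (1), (6) and Lemma 4.1:
$$y_s\nabla_\ell f_{W^{(i)}}(x_s)\cdot U\ge y_sf_{W^{(i)}}(x_s)-\frac{32}T\ge q-\frac{40}T .$$
Lemma 4.1 also gives $\frac1n\sum_sg_s(W^{(i)})\ge e^{-8/T}\theta$. Since $q\ge1$,
$$-\nabla_\ell J(W^{(i)})\cdot U\ge(1-48/T)\,\theta q .$$
Summing over $0\le i<T$ yields $R_\ell\|\Delta_\ell\|\ge\Delta_\ell\cdot U\ge(1-\omega)\alpha T\theta q$. ∎

## Appendix C. Omitted Proofs from Section 3.2

### C.1 Properties Near the Initialization

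Write $f_1=f_{V^{(1)}}$. For large $c$, condition (2) makes $p$ larger than any given constant and gives $\log(np)\le p^{1/100}$.

**Lemma C.1.** *There is a $B=C^L\ge16$ with the following property. Put $\beta=Bp^{-1/60}$, and fix a set $\mathcal X$ of at most $n$ unit vectors. Under (2), with probability at least $1-1/p$, the following hold for all $x\in\mathcal X$ and all $V$ with $\|V-V^{(1)}\|\le p^{-1/12}$:*

- *(a) $\|V^{(1)}_\ell\|_{op}\le3$ for $\ell\le L$, and $\|V^{(1)}_{L+1}\|\le3S$;*
- *(b) $|f_1(x)|\le B\sigma\log(np)$;*
- *(c) $\|\nabla f_V(x)-\nabla f_1(x)\|\le\beta S$;*
- *(d) $|f_V(x)-f_1(x)-\nabla f_1(x)\cdot(V-V^{(1)})|\le\beta S\|V-V^{(1)}\|$.*

*Moreover, (a) implies $\|\nabla f_V(x)\|\le BS$ for all such $V$ and all unit vectors $x$.*

**Proof.** Part (a) fails with probability at most $(L+1)e^{-p/C}$, by the standard bound on the norm of a Gaussian matrix [Ver18]. The final assertion follows by multiplying operator norms.

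Unmarked quantities below are computed at $V^{(1)}$. Given $z_{\ell-1}$, the coordinates of $u_\ell$ are independent with law $\mathcal N(0,2\|z_{\ell-1}\|^2/p)$. Bernstein's inequality gives $\|z_\ell\|\ge\|z_{\ell-1}\|/2$, except with probability $e^{-p/C}$. If $\|z_{\ell-1}\|\ge2^{-L}$, each coordinate satisfies $|u_{\ell,k}|\le p^{-5/9}$ with probability at most $2^Lp^{-1/18}$. By Hoeffding's inequality, at most $2^{L+1}p^{17/18}$ coordinates do so, except with probability $e^{-p^{8/9}}$.

Given hidden layers satisfying (a), the output $f_1(x)$ and every coordinate of every $b_\ell$ are centered Gaussians with standard deviation at most $3^L\sigma$. Each exceeds $3^L\sigma\log(np)$ in absolute value with probability at most $2e^{-\log^2(np)/2}$. A union bound over layers, coordinates and $\mathcal X$ shows that all the events so far hold with probability at least $1-1/p$. This includes (b).

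For $V$ as in the statement and $\ell\le L$, Part (a) gives $\|u^V_\ell-u_\ell\|\le C^Lp^{-1/12}$. A coordinate at which $\phi'$ changes must move by at least $|u_{\ell,k}|$. The number of such coordinates is therefore at most
$$2^{L+1}p^{17/18}+C^Lp^{-1/6}p^{10/9}\le C^Lp^{17/18}.$$
It follows that
$$\|a^V_\ell-a_\ell\|\le\|b^V_\ell-b_\ell\|+C^L\sigma p^{17/36}\log(np).$$
Also $\|b_L^V-b_L\|\le p^{-1/12}$, and for $2\le\ell\le L$,
$$\|b^V_{\ell-1}-b_{\ell-1}\|\le4\|a^V_\ell-a_\ell\|+C^LSp^{-1/12}.$$
Backward induction gives $\|a_\ell^V-a_\ell\|\le C^LSp^{-1/36+1/100}\le C^LSp^{-1/60}$. Since $\nabla_\ell f=a_\ell z_{\ell-1}^\top$, this and the forward bound prove (c).

Along the segment from $V^{(1)}$ to $V$, all pre-activations are piecewise polynomial. Split the segment into finitely many open intervals on which each pre-activation is identically zero or never zero. On these intervals the derivative of $f$ is $\nabla f\cdot(V-V^{(1)})$. Integrating (c) proves (d). ∎

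### C.2 The NTK Phase

Choose $c_0$ so that $c_0^L=B^2$, and put $m_1=\sigma p^{2/5}$. For large $c$, condition (2) gives
$$m_0\le m_1,\qquad \beta\le\gamma/160,\qquad 10p^{-1/10}/\gamma\le p^{-1/12}.$$
Assume the margin inequality of Assumption 3.2, and the event of Lemma C.1 for the training inputs. Let $\tau(m)$ be the first time at which $J_t\le e^{-m}$.

**Lemma C.2.** *For every $m\in[m_0,m_1]$, the time $\tau(m)$ is finite, and*
$$\sum_{t<\tau(m)}J_t\le\frac{25m^2}{\eta\gamma^2},\qquad \|V^{(\tau(m))}-V^{(1)}\|\le\frac{10m}{\gamma S},\qquad q(V^{(\tau(m))})\ge\frac m2 .$$

**Proof.** Let $r=5m/(\gamma S)$ and $U=V^{(1)}+rW^\star$. Suppose that $\|V-U\|\le r$. Then $\|V-V^{(1)}\|\le2r\le p^{-1/12}$, and Lemma C.1 gives
$$y_s\big[f_V(x_s)+\nabla f_V(x_s)\cdot(U-V)\big]\ge\gamma Sr-|f_1(x_s)|-3\beta Sr\ge3m .$$
Let $\hat g=\frac1n\sum_sg_s(V)\le1$. By convexity of $\psi$,
$$\nabla J(V)\cdot(V-U)\ge\frac1n\sum_sg_s(V)\big(3m-y_sf_V(x_s)\big)\ge J(V)-\psi(2m)+m\hat g .$$
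Also $\alpha\|\nabla J(V)\|^2\le\eta B^2\hat g^2\le m\hat g$. If $J(V)>e^{-m}$, then $\psi(2m)\le J(V)/2$, and so
$$\|V-\alpha\nabla J(V)-U\|^2\le\|V-U\|^2-\alpha J(V).$$
By induction, $\|V^{(t)}-U\|\le r$ for all $t\le\tau(m)$, and $\sum_{t<\tau(m)}J_t\le r^2/\alpha$. This proves finiteness and the first two bounds.

At time $\tau(m)$ we have $\psi(q)\le ne^{-m}\le1/4$. Since $\psi(q)\ge e^{-q}/2$ for $q\ge0$, we get $q\ge m-\log(2n)\ge m/2$. ∎

### C.3 Proof of Theorem 3.3

We check the hypotheses of Theorem 3.1 at time $t_0=\tau(m_1)$. Let $\bar n=\min\{n,p\}$. By Lemmas C.1 and C.2, at this time
$$J_{t_0}\le e^{-m_1}\le\frac1{4n},\qquad q\ge\frac{m_1}2,\qquad \|V_\ell\|_{(n)}\le4\sqrt{\bar n}\ \ (\ell\le L),\qquad \|V_{L+1}\|_{(n)}\le4S .$$
Therefore
$$\kappa\le\bar\kappa:=64L(16\bar n)^Lp^{1/5}.$$
The second condition in (2) gives $\sigma p^{1/10}\ge\bar n^{cL/10}$. Hence, for large $c$,
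$$2c_1\bar\kappa\log(2\bar\kappa)\le C\bar\kappa^{3/2}\le C^L\bar n^{3L/2}p^{3/10}\le m_1. \tag{12}$$
By the monotonicity of $\Pi/\rho$, the first condition in (2), and (12),
$$\frac{\alpha J_{t_0}\Pi^2}{\rho^2}\le16\eta(L+1)(16\bar n)^Le^{-m_1}\le e^{-m_1/2}\le(2\kappa)^{-c_1\kappa}.$$
This is the condition $\alpha\le\alpha_{\max}$, so Part 2 holds. For $t>t_0$, Theorem 3.1 and (12) give
$$J_t\le\frac{24\rho^2}{\alpha q^2(t-t_0)}\le\frac{1536\,\bar n\,p^{1/5}}{\eta(t-t_0)}\le\frac{m_1^2}{\eta(t-t_0)}. \tag{13}$$

For Part 1, first suppose that $\varepsilon\ge e^{-m_1}$. Apply Lemma C.2 with $m=\max\{m_0,\log(1/\varepsilon)\}$. At most $25m^2/(\eta\gamma^2\varepsilon)$ iterates precede the first one with loss at most $\varepsilon$.

If $\varepsilon<e^{-m_1}$, then $m_1\le\log(1/\varepsilon)$, and Lemma C.2 gives $t_0\le1+25\log^2(1/\varepsilon)/(\eta\gamma^2\varepsilon)$. By (13), a further $\lceil\log^2(1/\varepsilon)/(\eta\varepsilon)\rceil$ steps suffice. ∎

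## Appendix D. Omitted Proofs from Section 3.3

Here $\sigma=1$, so (2) forces $p\ge n^{cL}$. We take $n_0$, and hence $p$, large in terms of $L$ and $\varepsilon$.

### D.1 The Tangent Margin Is Constant

Let $\Phi(x)=\nabla_Lf_1(x)/\sqrt p$. Define
$$\chi(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi},\qquad \chi_0(t)=\frac{(\pi-\arccos t)\,t}{2\pi},\qquad \Theta=\chi_0\circ\underbrace{\chi\circ\cdots\circ\chi}_{L-1}.$$
Fix two unit inputs, and condition on the layers below $\ell$. Let $t$ be the cosine of the angle between their features $z_{\ell-1}$ and $z'_{\ell-1}$. Then $z_\ell\cdot z'_\ell$ is an average of $p$ independent sub-exponential variables with mean $\|z_{\ell-1}\|\|z'_{\ell-1}\|\chi(t)$. For $\ell=L$, the same holds for $a_L\cdot a'_L/p$, with mean $(\pi-\arccos t)/(2\pi)$.

While the feature norms lie in $[1/2,2]$, Bernstein's inequality bounds the probability of a deviation of $p^{-1/4}$ by $2e^{-\sqrt p/C}$. A union bound and uniform continuity, applied layer by layer, now give the following. For any fixed set of at most $p$ unit vectors, with probability $1-o(1)$,
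$$\Phi(x)\cdot\Phi(x')=\Theta(x\cdot x')+o(1)\quad\text{for all pairs in the set}. \tag{14}$$
The $o(1)$ terms tend to zero as $p\to\infty$, at a rate depending only on $L$.

We have $\chi(0)>0$, $\chi'(t)=\frac12+\frac{\arcsin t}{\pi}$ and $\chi_0(t)=\frac t4+\frac{t\arcsin t}{2\pi}$. So $H(t):=\Theta(t)-\Theta(0)$ is a power series on $[0,1]$ with nonnegative coefficients, and its coefficients of $t$ and $t^2$ are positive. With $a=1/\sqrt2$, the Cauchy–Schwarz inequality is therefore strict in
$$H(a)^2<H(1)H(a^2).$$
Choose $\lambda$, depending only on $L$, with $H(a)/H(a^2)<\lambda<H(1)/H(a)$.

Let $\bar\mu_y=(\mu_y+e_3)/\sqrt2$, and define
$$M=\sum_{y\in\{-1,1\}}y\,\big(\lambda\Phi(\bar\mu_y)-\Phi(\mu_y)\big).$$
Condition on the sample, and apply (14) to the training inputs and the four points $\mu_{\pm1},\bar\mu_{\pm1}$. This gives
$$y_s\,M\cdot\Phi(x_s)=\begin{cases}\lambda H(a^2)-H(a)+o(1)&\text{if }x_s=(\mu_{y_s}+\xi_s)/\sqrt2,\\ H(1)-\lambda H(a)+o(1)&\text{if }x_s=\mu_{-y_s}.\end{cases}$$
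Both limits are positive and depend only on $L$. Since $\Theta(1)=1/2$, we also have $\|M\|\le2(\lambda+1)$.

Take $W^\star$ equal to $M/\|M\|$ in layer $L$ and zero elsewhere. With probability at least $1-\varepsilon/4$, it achieves a margin $\gamma=\gamma_L\in(0,1]$ that depends only on $L$. On this event and that of Lemma C.1, all conclusions of Appendix C apply. This proves Part 1 of Theorem 3.4.

### D.2 Early Iterates Generalize

Condition on an initialization satisfying Lemma C.1(a). Let $\mathcal H$ be the class of functions $x\mapsto\nabla f_1(x)\cdot w$ with $\|w\|\le10/(\gamma S)$. This class does not depend on the sample, and its Rademacher complexity is at most $10B/(\gamma\sqrt n)$.

For a class of $[0,1]$-valued functions, with probability at least $1-\delta$, every expectation is at most the sample mean plus twice the Rademacher complexity plus $\sqrt{\log(1/\delta)/(2n)}$ [MRT18, Theorem 3.3]. Apply this, with the contraction lemma, to the $4$-Lipschitz ramp that falls from one at $1/8$ to zero at $3/8$. With probability at least $1-\varepsilon/4$, every $h\in\mathcal H$ with $\min_sy_sh(x_s)\ge3/8$ satisfies
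$$\mathbb P[yh(x)\le1/8]\le\frac{80B}{\gamma\sqrt n}+\sqrt{\frac{\log(4/\varepsilon)}{2n}}\le\frac\varepsilon2. \tag{15}$$

Call an input *regular* if it satisfies Parts (b) and (d) of Lemma C.1. The training inputs are regular. Each fixed input is regular with probability at least $1-1/p$. By Fubini's theorem and Markov's inequality, with probability at least $1-p^{-1/2}$ the irregular inputs have test probability at most $p^{-1/2}$.

Let $m\in[m_0,m_1]$, $V=V^{(\tau(m))}$ and $h(x)=\nabla f_1(x)\cdot(V-V^{(1)})/m$. By Lemma C.2, $h\in\mathcal H$. For regular $x$,
$$\Big|\frac{f_V(x)}m-h(x)\Big|\le\frac{B\log(np)}{m}+\frac{10\beta}{\gamma}\le\frac18 .$$
Since $y_sf_V(x_s)\ge m/2$, the function $h$ has training margin at least $3/8$. A regular test point with $yf_V(x)\le0$ has $yh(x)\le1/8$. By (15), the test error of $V$ is at most $\varepsilon/2+p^{-1/2}\le\varepsilon$. This proves Part 2.

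### D.3 Late Iterates Do Not

With probability at least $1-2(1-\varepsilon/2)^n$, the sample contains both $(\mu_1,-1)$ and $(\mu_{-1},1)$. Let $\Gamma$ be the quantity in Theorem 3.1 at time $t_0$. By (12), $\Gamma^{-2}\le\kappa\le p^{2/5}$.

Let $V=V^{(t)}$ with $t\ge t_0$, and put $N=\|V_1\|_{(n)}$ and $N'=\prod_{\ell\ge2}\|V_\ell\|_{(n)}$. Part 2 of Theorem 3.1 gives
$$yf_V(\mu_y)\le-\tfrac{\Gamma}{4}NN'\qquad\text{for }y\in\{-1,1\}.$$
The network is positively homogeneous in its input, and it is $N'$-Lipschitz as a function of $u_1$. Hence, for $x=(\mu_y+\xi)/\sqrt2$,
$$\sqrt2\,yf_V(x)=yf_V(\mu_y+\xi)\le N'\Big(\|V_1\xi\|-\frac{\Gamma N}4\Big). \tag{16}$$

Let $P$ project onto the span of the training inputs. Every update of the first layer has its rows in this span, so $V_1(I-P)=V^{(1)}_1(I-P)$. Thus
$$\|V_1\xi\|\le3+\|V_1P\xi\|.$$
By Part 3 of Theorem 3.1, $\Gamma N/8\ge3$ for all large $t$. For these $t$, (16) shows that $x$ is misclassified unless $\|V_1P\xi\|\ge\Gamma N/8$.

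We claim that this exception has probability at most $\varepsilon$. Under (D1), $P\xi=0$ unless $\xi$ appears in the sample, which has probability at most $\varepsilon$. Under (D2),
$$\mathbb E\|V_1P\xi\|^2\le p^{-1/2}\|V_1P\|^2\le p^{-1/2}N^2 ,$$
and Markov's inequality bounds the probability by $64p^{-1/2}\Gamma^{-2}\le64p^{-1/10}\le\varepsilon$.

So, for all large $t$, the test error is at least $(1-\varepsilon)^2\ge1-2\varepsilon$. This proves Part 3.

The events used in this appendix fail with total probability at most
$$\frac\varepsilon4+\frac1p+\frac\varepsilon4+\frac1{\sqrt p}+2\Big(1-\frac\varepsilon2\Big)^n ,$$
which is at most $\varepsilon$ for $n\ge n_0$. ∎
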